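# Sharp Sample Thresholds for Feature Learning by the Average Gradient Outer Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive feature machines learn features by fitting kernel ridge regression (KRR) and forming the average gradient outer product (AGOP) of the fit. When the relevant directions of $\mathbb R^d$ first enter the target at polynomial degree $k$, the best known guarantee for recovering them from the AGOP asks for more than $d^k$ samples. We find the actual requirement for spherical data. For a single-index target, the threshold is $d^{5/3}$ if $k=2$ and $d^{7/3}$ if $k=3$. For every $k\ge4$, it is $d^{5/2}$ if the squared centered label is positively correlated with the squared index, and $d^{k-2/3}$ if the correlation is negative. We also compute the limiting overlap inside each transition region. The $d^{5/2}$ guarantee extends to multi-index targets, including products of any fixed number of coordinates. It is caused by overfitting: the part of the predictor that memorizes the residuals contributes a covariance matrix weighted by their squares.

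## 1 Introduction

Consider the first step of a recursive feature machine (RFM). Given samples $\{x_i,y_i\}_{i=1}^n$ in $\mathbb R^d\times\mathbb R$, a kernel $K$ and a parameter $\lambda>0$, it computes the KRR predictor

$$
\hat h=\operatorname*{argmin}_h\ \sum_{i=1}^n[y_i-h(x_i)]^2+\lambda\|h\|_K^2,
$$

and then its *average gradient outer product* on the same samples,

$$
M=\frac1n\sum_{i=1}^n\nabla\hat h(x_i)\nabla\hat h(x_i)^\top .
$$

Suppose that $y$ depends on $x$ only through $U^\top x$, where $U\in\mathbb R^{d\times m}$ has orthonormal columns. Let $\hat U$ hold the $m$ leading eigenvectors of $M$. We measure the learned features by the *overlap*

$$
\mathcal O=\tfrac1m\|U^\top\hat U\|_F^2\in[0,1],
$$

and say that the AGOP *recovers* $U$ if $\mathcal O\to1$ in probability.

Gradient outer products have a long history in dimension reduction (Samarov, 1993; Xia et al., 2002; Fukumizu and Leng, 2011). Radhakrishnan et al. (2024) proposed the AGOP as a mechanism of feature learning in neural networks, and built the RFM by alternating it with KRR. For this iteration to make progress, the first AGOP has to carry information about $U$.

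The predictor itself is well understood. When $d^\ell\ll n\ll d^{\ell+1}$, it learns the part of the target of degree at most $\ell$ and nothing else (Ghorbani et al., 2021). This suggests that the AGOP finds a direction only after KRR has learned some polynomial that involves it. The closest earlier work, by Zhu et al. (2026), proves a guarantee of this kind. For a polynomial target whose part of degree at most $p$ involves all the relevant directions, it obtains recovery with $n\asymp d^{p+\epsilon}$ samples, for any $\epsilon\in(0,1)$.

How many samples does the AGOP really need? We show that it can succeed while $\hat h$ still predicts no better than a constant. The table previews our answer for a single-index target with index $\eta$ and lowest nonconstant degree $k$. Here $\bar y=y-\mathbb Ey$.

| Target | Threshold for $n$ | Overlap at the threshold scale |
|---|---|---|
| $k=2$ | $d^{5/3}$ | jumps from $0$ to $1$ |
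| $k=3$ | $d^{7/3}$ | explicit curve with values in $[0,1)$ |
| $k\ge4$, $\operatorname{Cov}(\bar y^2,\eta^2)>0$ | $d^{5/2}$ | explicit curve with values in $[0,1)$ |
| $k\ge4$, $\operatorname{Cov}(\bar y^2,\eta^2)<0$ | $d^{k-2/3}$ | jumps from $0$ to $1$ |

The third row contains every Hermite polynomial of degree at least four, and its exponent does not depend on $k$. For multi-index targets on the sphere, the exponent $p+\epsilon$ improves to $5/3$ when $p=2$ and to $p-2/3$ when $p\ge3$. Under a positivity condition, the exponent $5/2$ suffices whatever the degree.

The integer $k$ is the information exponent of Ben Arous et al. (2021). It is known that transforming the labels can remove the dependence on $k$ (Mondelli and Montanari, 2018; Chen and Meka, 2020; Damian et al., 2024). Gradient descent can make such a transformation implicitly by reusing data (Dandi et al., 2024; Lee et al., 2024). These methods can need far fewer than $d^{5/2}$ samples. Our contribution is to show that a single, unmodified AGOP step also transforms the labels, and to determine when that effect becomes visible.

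## 2 Main Results

### 2.1 Model

The inputs $x_i$ are independent and uniform on the sphere of radius $\sqrt d$. The labels are

$$
y_i=g(\eta_i,\zeta_i),\qquad \eta_i=U^\top x_i,
$$

where the $\zeta_i\sim\mathcal N(0,1)$ are independent noise variables. The kernel is $K(x,x')=f(x^\top x'/d)$. With $\mathbf K=[K(x_i,x_j)]_{ij}$ and $\mathbf y=(y_i)_i$, we have

$$
\hat h(x)=\sum_i\alpha_if(x^\top x_i/d),\qquad \alpha=(\lambda I+\mathbf K)^{-1}\mathbf y .
$$

The gradient of $\hat h$ is taken in $\mathbb R^d$.

Our formulas involve the limiting model in which $\eta\sim\mathcal N(0,I_m)$. In that model, let $g_j$ be the degree-$j$ Hermite component of $\mathbb E[y\mid\eta]$, and put

$$
\Gamma_j=\mathbb E[\nabla g_j\nabla g_j^\top],\qquad \Gamma_{\le p}=\Gamma_1+\dots+\Gamma_p .
$$

For the integer $\ell$ in (A.1) below, define

$$
r=y-\sum_{j\le\ell}g_j(\eta),\qquad v=\mathbb E r^2,\qquad \Lambda=\mathbb E[r^2(\eta\eta^\top-I_m)].
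$$

### 2.2 Technical Assumptions

We let $d\to\infty$ under the following conditions.

* **(A.1)** $d^{\ell+\epsilon}\le n\le d^{\ell+1-\epsilon}$ for a fixed integer $\ell\ge1$ and a fixed $\epsilon>0$.
* **(A.2)** $\lambda>0$ and $f(z)=\sum_{j\ge0}a_jz^j$ are fixed, with $a_j\ge0$ and $\sum_jja_j<\infty$.
* **(A.3)** $a_j>0$ for $0\le j\le\ell+1$.
* **(A.4)** $m$ and $g$ are fixed, and $g$ is measurable with at most polynomial growth.

We write $\tilde\lambda=\lambda+\sum_{j>\ell}a_j$. The relation $a\gg b$ means $a/b\to\infty$.

**Remark 1.** Assumption (A.1) allows $n\asymp d^s$ for every non-integer $s>1$, so it covers all the thresholds in the table. Assumptions (A.2) and (A.3) hold for $f(z)=e^z$, and for $f(z)=(1+z)^D$ with $D>\ell$. Assumption (A.4) allows discontinuous targets and discrete labels.

### 2.3 Main Results and Insights

We begin with $m=1$ and write $U=\xi$. Let $c_j$ be the coefficients of $\mathbb E[y\mid\eta]$ in the orthonormal Hermite basis, so that $\Gamma_j=jc_j^2$. Let $k$ be the smallest $j\ge1$ with $c_j\ne0$. In the limiting model, set

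$$
v_0=\mathbb E\bar y^2,\qquad \chi=\mathbb E[\bar y^2\eta]/v_0,\qquad \varrho=\mathbb E[\bar y^2\eta^2]/v_0 .
$$

Let $\varrho_+$ be the larger eigenvalue of $\begin{pmatrix}1&\chi\\ \chi&\varrho\end{pmatrix}$, and define

$$
q_0=\max\{1,\varrho_+-1\},\qquad \psi(q)=\frac{(1+q)(1+q-\varrho)}{q}.
$$

The function $\psi$ increases to infinity on $[1,\infty)$. Also $\psi(q_0)\ge0$, because $\varrho_+\ge\varrho$.

**Theorem 1.** *Assume (A.1)–(A.4), $m=1$ and $k\ge2$. If $k\ge4$, assume also $\varrho\ne1$. Let*

$$
s_\star=\begin{cases}(2k+1)/3,&k\in\{2,3\},\\ 5/2,&k\ge4,\ \varrho>1,\\ k-2/3,&k\ge4,\ \varrho<1.\end{cases}
$$

**1. Threshold:** *If $n\gg d^{s_\star}$, the AGOP recovers $\xi$. If $n\ll d^{s_\star}$, then $\mathbb P(\mathcal O\le1-c)\to1$ for some $c>0$.*

**2. Transition region:** *Suppose $n/d^{s_\star}\to\delta\in(0,\infty)$, and put*

$$
\theta=\frac{18a_3^2(\varrho-1)\delta^2}{\tilde\lambda^2}\ \text{ if }s_\star=\tfrac52,\qquad
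\theta=\frac{k\,(k-2)!\,(k!\,a_kc_k)^2\,\delta^3}{\tilde\lambda^2v_0}\ \text{ otherwise.}
$$

*The following limits hold in probability.*

*(a) If $k=2$, then $\mathcal O\to0$ for $\theta<1$ and $\mathcal O\to1$ for $\theta>1$.*

*(b) If $k=3$, or if $k\ge4$ and $\varrho>1$, then $\mathcal O\to0$ for $\theta<\psi(q_0)$. For $\theta>\psi(q_0)$,*

$$
\mathcal O\to\frac{q^2-1}{q^2+\varrho-1},\qquad\text{where } q>q_0\text{ solves }\psi(q)=\theta. \tag{1}
$$

*(c) If $k\ge4$ and $\varrho<1$, then $\mathcal O\to0$ for $\theta<1-\varrho$ and $\mathcal O\to1$ for $\theta>1-\varrho$.*

The positive half of the theorem holds for any number of relevant directions.

**Theorem 2.** *Assume (A.1)–(A.4). Let $p\ge1$ be an integer such that $n\gg d^{s_p}$, where $s_p=\max\{(2p+1)/3,\ p-2/3\}$. The AGOP recovers $U$ if either*

*(i) $\Gamma_{\le p}$ is positive definite, or*

*(ii) $n\gg d^{5/2}$ and the quadratic form $\Lambda$ is positive definite on $\ker\Gamma_{\le p}$.*

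**Targets of arbitrary degree.** Let $y=g_k(\eta)+\sigma\zeta$, where $g_k$ is a pure Hermite component of degree $k$ with $\Gamma_k\succ0$. An example is $g_k=\eta_1\cdots\eta_k$. If $\ell<k$, Gaussian integration by parts gives

$$
\Lambda=\mathbb E\nabla^2(g_k^2)=2\Gamma_k+2\,\mathbb E[g_k\nabla^2g_k]=2\Gamma_k .
$$

So (ii) applies with $p=1$ as soon as $n\gg d^{5/2}$. If $\ell\ge k$, then (i) applies. Thus $n\gg d^{5/2}$ suffices for all these targets, although KRR needs order $d^k$ samples to predict them.

**Signal at the bottom of the spectrum.** Suppose $k\ge4$, $\varrho<1$ and $d^{5/2}\ll n\ll d^{k-2/3}$. The proof of part (c) shows that the eigenvector of the *smallest* eigenvalue of $M$ converges to $\pm\xi$. The AGOP then contains the relevant direction, but gives it less weight than any other.

**One spurious eigenvector.** The exponent $5/3$ is caused by a single noise direction. If $\ell=1$ and $\Gamma_{\le2}\succ0$, the span of the $m+1$ leading eigenvectors asymptotically contains $U$ throughout the range (A.1). See Remark 2.

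### 2.4 A Deterministic Approximation of the AGOP

The exponents can be read from one formula. Put $t_j=1$ for $j\le\ell$, and

$$
t_{\ell+1}=\frac{(\ell+1)!\,a_{\ell+1}\,n}{\tilde\lambda\,d^{\ell+1}},\qquad
\nu=\sum_{j=3}^{\ell+1}\frac{t_j^2\,d^{j-1}}{(j-1)!\,n},
$$

with $\nu=0$ when $\ell=1$. Define

$$
M_0=\sum_{j=1}^{\ell+1}t_j^2\,U\Gamma_jU^\top+\nu\,\Xi,\qquad \Xi=vI_d+U\Lambda U^\top .
$$

**Theorem 3.** *Under (A.1)–(A.4), uniformly over unit vectors $u\in\mathbb R^d$,*

$$
\sqrt{u^\top Mu}=(1+o_{\mathbb P}(1))\sqrt{u^\top M_0u}+o_{\mathbb P}(\sqrt\nu)+O_{\mathbb P}(\sqrt{d/n}). \tag{2}
$$

The first term of $M_0$ is the AGOP of the target, with degree $j$ shrunk by the factor $t_j$. The second term comes from fitting the residuals. In the components of $\hat h$ of degree three or more, different samples contribute almost orthogonal gradient fields. Their outer products add up to a multiple of $\sum_ir_i^2x_ix_i^\top\approx n\Xi$.

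The components of degree one and two do not average in this way. They leave a random matrix of size $d/n$. For $d^2\ll n\ll d^3$ we have $\nu\asymp n/d^4$, which dominates $d/n$ exactly when $n\gg d^{5/2}$.

### 2.5 Limitations of the Current Work

Our inputs are spherical, and we study only the first RFM step. Assumption (A.1) leaves out the windows $n=d^{\ell+o(1)}$ around integer exponents, and our negative results make no claim there. For multi-index targets, Theorem 2 gives only sufficient conditions. Finally, we do not find the threshold in the boundary case $k\ge4$, $\varrho=1$, which includes balanced binary labels. There our proofs give failure for $n=O(d^{5/2})$ and recovery for $n\gg d^{k-2/3}$.

## 3 Proof of Main Results

### 3.1 Notations

For a matrix, $\|\cdot\|$ is the operator norm. For deterministic $a$, we write $X\prec a$, or $X=O_\prec(a)$, if for all $p,\tau>0$ we have $\mathbb E\|X\|^p\le(d^\tau a)^p$ for large $d$. Such bounds are uniform in the indices that occur. They are preserved by products, by conditional expectations, and by maxima of polynomially many terms. The small parameter is

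$$
\vartheta=\sqrt{d^\ell/n}+\sqrt{n/d^{\ell+1}},\qquad d^{-1/4}\le\vartheta\le2d^{-\epsilon/2}.
$$

Let $Y_j(x)\in\mathbb R^{N_j}$ list an orthonormal basis of the degree-$j$ spherical harmonics, extended to $\mathbb R^d$ as homogeneous polynomials, with $Y_1(x)=x$. The matrix $\mathbf Y_j$ has rows $Y_j(x_i)^\top$. Without a subscript, $Y(x)$ and $\mathbf Y$ collect the degrees $0,\dots,\ell$, whose total dimension is $N\asymp d^\ell$. The polynomial $Q_j$ is defined by $Y_j(x)^\top Y_j(x')=N_jQ_j(x^\top x'/d)$ on the sphere.

Derivatives of harmonic polynomials are harmonic. Hence there is a linear map $\mathcal D_j:\mathbb R^{N_j}\to\mathbb R^{d\times N_{j-1}}$ with

$$
\nabla\big(b^\top Y_j(x)\big)=\mathcal D_j(b)\,Y_{j-1}(x).
$$

It satisfies $\|\mathcal D_j(b)\|_F^2=\kappa_j\|b\|^2$, where $\kappa_j\to j$ (Appendix A).

Let $\beta_j^*=\mathbb E[yY_j(x)]$. From now on, $r=y-\sum_{j\le\ell}\beta_j^{*\top}Y_j(x)$ is the residual in the spherical model, and $\mathbf r=(r_i)_i$. Define the centered noise matrices

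$$
W_j=\mathcal D_j\Big(\frac1n\sum_ir_iY_j(x_i)-\mathbb E[rY_j(x)]\Big).
$$

### 3.2 Proof for the Approximation of the AGOP

We have $M=GG^\top$, where

$$
G=\frac1{d\sqrt n}\,\mathbf Y_1^\top\operatorname{diag}(\alpha)\,\mathbf K',\qquad \mathbf K'=[f'(x_i^\top x_j/d)]_{ij}.
$$

We first treat a polynomial $f$. Then $f=\sum_{j\le L}\mu_jQ_j$, with $\mu_j\ge0$ and $\mu_j=a_j+O(1/d)$. Put $\omega_j=\mu_j/N_j$. The degree-$j$ coefficients of $\hat h$, and the matrices describing their gradients, are

$$
\beta_j=\omega_j\mathbf Y_j^\top\alpha,\qquad B_j=\mathcal D_j(\beta_j).
$$

In the proofs we take $t_{\ell+1}=n\omega_{\ell+1}/\tilde\lambda$, which changes it by a factor $1+O(1/d)$.

#### 3.2.1 A Special Case: Polynomial Kernels

The first step removes the degrees above $\ell+1$ and the empirical average.

**Proposition 1.** *We have $G=n^{-1/2}\sum_{j=1}^{\ell+1}B_j\mathbf Y_{j-1}^\top+O_\prec(1/d)$. Consequently, uniformly over unit vectors $u$,*

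$$
\sqrt{u^\top Mu}=(1+o_{\mathbb P}(1))\Big(\sum_{j=1}^{\ell+1}\|B_j^\top u\|^2\Big)^{1/2}+O_\prec(1/d). \tag{3}
$$

*Proof.* Let $j\ge\ell+2$. By (12) and Lemma 3, the matrix $[Q_j'(x_i^\top x_{i'}/d)]_{ii'}$ has norm $O_\prec(d^{1-j}(n+d^{j-1}))=O_\prec(1)$. Moreover $\|\mathbf Y_1\|\prec\sqrt n$, and $\max_i|\alpha_i|\prec1$ by Lemma 4(d). So degree $j$ contributes $O_\prec(1/d)$ to $G$.

Let $j\le\ell+1$. The functions $\mu_j\sum_i\alpha_iQ_j(x^\top x_i/d)$ and $\beta_j^\top Y_j(x)$ agree on the sphere, so there their gradients differ by a radial vector. By Euler's identity, this vector is

$$
\frac xd\,\mu_j\sum_i\alpha_i\,(zQ_j'-jQ_j)(x^\top x_i/d).
$$

The polynomial $zQ_j'-jQ_j$ is a combination of the $Q_a$ with $a\le j-2$, with coefficients $O(1/d)$. For these $a$, we have $\sum_i\alpha_iQ_a(x^\top x_i/d)=\beta_a^\top Y_a(x)/\mu_a$, and $\|\mathbf Y_a\beta_a\|\prec\sqrt n$ by Lemmas 3 and 4(a). The radial terms therefore contribute a matrix of Frobenius norm $O_\prec(d^{-3/2})$ to $G$.

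This proves the first claim. The second follows from $\mathbf Y^\top\mathbf Y/n=I+O_\prec(\vartheta)$. ∎

The next step is the main one. It replaces each $B_j$ by a sum of independent matrices, with an error that is small in operator norm.

**Proposition 2.** *For $1\le j\le\ell+1$, there are deterministic numbers $\bar t_j=(1+o(1))t_j$ such that*

$$
B_j=\bar t_j\,\mathcal D_j(\beta_j^*)+t_jW_j+O_\prec\Big(\vartheta\,t_j\sqrt{(d+N_{j-1})/n}\Big). \tag{4}
$$

*Proof.* **The mean.** Since $\beta_j$ is linear in $\mathbf y$, the harmonic $(\mathbb E\beta_j)^\top Y_j$ is a bounded linear function of the regression function $\mathbb E[y\mid x]\in L^2$. This linear map commutes with rotations. By Schur's lemma, $\mathbb E\beta_j=\bar t_j\beta_j^*$ exactly, where for any unit vector $b$,

$$
\bar t_j=\omega_j\,\mathbb E[b^\top\mathbf Y_j^\top R\,\mathbf Y_jb],\qquad R=(\lambda I+\mathbf K)^{-1}.
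$$

For $j\le\ell$, Lemma 4(a) gives $\bar t_j\to1$. For $j=\ell+1$, orthonormality gives $\|\mathbf Y_jb\|^2=n+O_\prec(\sqrt n)$ and $\|\mathbf Y^\top\mathbf Y_jb\|^2\prec nN$. Lemma 4(a) then gives $\bar t_j=(1+o(1))t_j$.

**The fluctuation.** Put $\gamma_j=\beta_j-t_j\mathbf Y_j^\top\mathbf r/n$. The error in (4) is exactly $\mathcal D_j(\gamma_j-\mathbb E\gamma_j)$.

A superscript $(i)$ means that sample $i$ is deleted, with $n$ and $t_j$ unchanged in the definition of $\gamma_j$. Let $\mathbb E_i$ condition on the first $i$ samples, and let $\mathbb E^{(i)}$ integrate over sample $i$ alone. The Doob martingale of $\gamma_j$ has increments $(\mathbb E_i-\mathbb E_{i-1})\Delta_i$, where $\Delta_i=\gamma_j-\gamma_j^{(i)}$.

For a positive semidefinite matrix $C$, let $b$ be any random vector with $\mathbb Ebb^\top=C$, and set

$$
\mathcal V(C)=\|\mathbb E\,\mathcal D_j(b)\mathcal D_j(b)^\top\|+\|\mathbb E\,\mathcal D_j(b)^\top\mathcal D_j(b)\| .
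$$

This functional is monotone, subadditive and positively homogeneous. It satisfies $\mathcal V(I)\le\kappa_j(d+N_{j-1})$ and $\mathcal V(bb^\top)=2\|\mathcal D_j(b)\|^2$. The conditional covariance of the $i$th increment is at most $\mathbb E_{i-1}\mathbb E^{(i)}\Delta_i\Delta_i^\top$. By Lemma 2, and since $N_j=O(nN_{j-1})$, it suffices to prove

$$
\|\Delta_i\|\prec\frac{\vartheta t_j\sqrt{N_j}}n,\qquad
\mathcal V\big(\mathbb E^{(i)}\Delta_i\Delta_i^\top\big)\prec\frac{\vartheta^2t_j^2(d+N_{j-1})}{n^2}. \tag{5}
$$

We use two facts. First, let $w=w^{(i)}(x_i)$ be the vector of KRR weights defined in Appendix B. The rows other than $i$ of the equation $(\lambda I+\mathbf K)\alpha=\mathbf y$ say that $(\alpha_a)_{a\ne i}=\alpha^{(i)}-\alpha_iw$. Hence

$$
\beta_j-\beta_j^{(i)}=\alpha_i\,\omega_j\big(Y_j(x_i)-\mathbf Y_j^{(i)\top}w\big). \tag{6}
$$

Second, let $F$ be a vector of polynomials of bounded degree that is independent of sample $i$, and let $\phi\prec a$ be a scalar. Cauchy–Schwarz and hypercontractivity give

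$$
\mathbb E^{(i)}[\phi^2F(x_i)F(x_i)^\top]\preceq O_\prec(a^2)\,\mathbb E^{(i)}[F(x_i)F(x_i)^\top]. \tag{7}
$$

Suppose $j\le\ell$. By (6) and Lemma 4(c),

$$
\Delta_i=\tfrac1n(\tilde\lambda\alpha_i-r_i)\,Y_j(x_i)+\alpha_iF(x_i),
$$

where $F$ is independent of sample $i$ and $\|\mathbb E^{(i)}F(x_i)F(x_i)^\top\|\prec\vartheta^2/n^2$. Lemma 4(d) gives $\tilde\lambda\alpha_i-r_i\prec\vartheta$. So each coordinate of $\Delta_i$ is $O_\prec(\vartheta/n)$, and (7) gives $\mathbb E^{(i)}\Delta_i\Delta_i^\top\preceq O_\prec(\vartheta^2/n^2)I$. This proves (5).

Suppose $j=\ell+1$, and abbreviate $\mathbf Z=\mathbf Y_{\ell+1}^{(i)}$. By (6),

$$
\Delta_i/\omega_j=(\alpha_i-r_i/\tilde\lambda)\,Y_j(x_i)-\alpha_i\mathbf Z^\top w .
$$

Lemma 4(b) shows that each coordinate of $w$ is $O_\prec(\vartheta/\sqrt n)$, so $\|w\|\prec\vartheta$. Since $\|\mathbf Z\|\prec\sqrt{N_j}$ and $\omega_j\asymp t_j/n$, the first bound in (5) follows. By (7) and Lemma 4(b),

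$$
\omega_j^{-2}\,\mathbb E^{(i)}\Delta_i\Delta_i^\top\preceq O_\prec(1)\Big[\vartheta^2I+\frac1{n^2}\mathbf Z^\top\mathbf Y^{(i)}\mathbf Y^{(i)\top}\mathbf Z+\frac{\vartheta^2}n\mathbf Z^\top\mathbf Z\Big].
$$

We bound $\mathcal V$ on each of the three terms.

* The first term contributes $O(\vartheta^2N_\ell)$.
* Each of the $N$ columns of $\mathbf Z^\top\mathbf Y^{(i)}$ is a sum of independent vectors. They are centered, because harmonics of different degrees are orthogonal. By Lemma 3(c), the image of each column under $\mathcal D_j$ has squared norm $O_\prec(nN_\ell)$. So the second term contributes $O_\prec(NN_\ell/n)=O_\prec(\vartheta^2N_\ell)$.
* Lemma 3(d) gives $\mathcal V(\mathbf Z^\top\mathbf Z)\prec nN_\ell$. So the third term contributes $O_\prec(\vartheta^2N_\ell)$.

This proves the second bound in (5). ∎

The squared residuals appear in the third step.

**Proposition 3.** *For $3\le j\le\ell+1$, in operator norm,*

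$$
W_jW_j^\top=\frac{d^{j-1}}{(j-1)!\,n}\big(\Xi+o_{\mathbb P}(1)\big).
$$

*Proof.* Write $nW_j=\sum_iZ_i$, where $Z_i=r_iA(x_i)-\mathbb E[rA(x)]$ and $A(x)=\mathcal D_j(Y_j(x))$.

The matrix $A(x)A(x)^\top$ is the expected gradient outer product of the zonal harmonic $Y_j(x)^\top Y_j(\cdot)$. It is invariant under rotations that fix $x$, and its trace is $\kappa_jN_j$. By Lemma 1(a), its restriction to $x^\perp$ has norm $O(N_j/d^2)$. Therefore

$$
A(x)A(x)^\top=\frac{\kappa_jN_j}d\Big[(1+O(1/d))\,xx^\top+O(1/d)\,I\Big].
$$

We have $\|\mathbb E[rA(x)]\|=O(1)$, and $\mathbb E[r^2xx^\top]=\Xi+O(1/d)$ by Lemma 1(c). It follows that

$$
\mathbb EZ_iZ_i^\top=\frac{d^{j-1}}{(j-1)!}(\Xi+o(1)).
$$

Next, $\|Z_i\|^2\le CN_j(1+r_i^2)$. Hypercontractivity shows that $u^\top Z_ib$ has bounded moments for all unit $u,b$. Hence $\|\mathbb E(Z_iZ_i^\top)^2\|\le CN_jN_{j-1}$, and Lemma 2 gives

$$
\sum_i\big(Z_iZ_i^\top-\mathbb EZ_iZ_i^\top\big)\prec N_{j-1}\sqrt{nd}.
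$$

The remaining terms of $n^2W_jW_j^\top$ are the martingale $\sum_iZ_{<i}Z_i^\top$ and its transpose, where $Z_{<i}=\sum_{a<i}Z_a$. Lemma 3(c) gives $Z_{<i}\prec\sqrt{nN_{j-1}}$. Given the past, and for unit $u,u'$, the variable $u^\top Z_{<i}Z_i^\top u'$ has $L^p$ norm at most $C_p\|Z_{<i}\|$. So each increment has norm $O_\prec(d\sqrt{nN_{j-1}})$, and both of its conditional variances have norm $O_\prec(dnN_{j-1})$. By Lemma 2, the martingale is $O_\prec(n\sqrt{dN_{j-1}})$.

Since $j\ge3$, both $n$ and $N_{j-1}$ are at least of order $d^2$. Both errors are therefore $O_\prec(d^{-1/2}nN_{j-1})$. ∎

#### 3.2.2 General Case

For a general $f$, let $f_L$ be its Taylor polynomial of degree $L$. For $i\ne j$ we have $x_i^\top x_j/d\prec d^{-1/2}$, and so

$$
\begin{aligned}
\mathbf K&=\mathbf K_L+[f(1)-f_L(1)]I+O_\prec(nd^{-L/2}),\\
\mathbf K'&=\mathbf K_L'+[f'(1)-f_L'(1)]I+O_\prec(nd^{-L/2}).
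\end{aligned}
$$

For a large fixed $L$, the two remainders change $G$ by $O_\prec(1/d)$. The first multiple of $I$ can be added to $\lambda$, which leaves $\tilde\lambda$ unchanged. The second changes $G$ by $O_\prec(1/d)$, because $\max_i|\alpha_i|\prec1$ for the polynomial kernel. Thus (3) holds for $f$, with the $B_j$ computed from $f_L$ and the increased $\lambda$.

*Proof of Theorem 3.* Put $S_j=UU^\top\mathcal D_j(\beta_j^*)$. By Lemma 1(b), uniformly over unit $u$,

$$
\mathcal D_j(\beta_j^*)=S_j+O(1/d),\qquad \|S_j^\top u\|=(u^\top U\Gamma_jU^\top u)^{1/2}+O(1/d). \tag{8}
$$

Under (A.1) we have $\nu+d/n\ge cd^{-3/2}$, so every $O_\prec(1/d)$ term is $o_{\mathbb P}(\sqrt\nu+\sqrt{d/n})$.

For $j=1,2$, we claim that $t_jW_j=O_{\mathbb P}(\sqrt{d/n})$. For $j=1$, this is a second moment bound. For $j=2$ and $\ell=1$, it follows from Lemma 3(c) and $t_2=O(d^{-\epsilon})$. For $j=2$ and $\ell\ge2$, it is Lemma 5(a). By (4),

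$$
B_j=\bar t_jS_j+O_{\mathbb P}(\sqrt{d/n})+O(1/d),\qquad j=1,2.
$$

For $j\ge3$, let $\Pi_j$ project onto the row space of $S_j$. This space is deterministic and has dimension at most $m$, so $\mathbb E\|W_j\Pi_j\|_F^2=O(d/n)$. By (4), $B_j=B_j^\circ+o_{\mathbb P}(\sqrt\nu)+O(1/d)$, where

$$
B_j^\circ=\bar t_jS_j+t_jW_j(I-\Pi_j).
$$

The two summands have orthogonal row spaces. Proposition 3 therefore gives

$$
B_j^\circ B_j^{\circ\top}=\bar t_j^{\,2}S_jS_j^\top+\frac{t_j^2d^{j-1}}{(j-1)!\,n}\big(\Xi+o_{\mathbb P}(1)\big). \tag{9}
$$

Substituting these estimates into (3) and using the triangle inequality proves (2). ∎

### 3.3 Proof for the Recovery of the Subspace

We prove Theorem 2. For unit $u$ with $U^\top u=0$, we have $u^\top M_0u=\nu v$. By (2) and the Courant–Fischer theorem, the $(m+1)$th largest eigenvalue of $M$ satisfies

$$
\lambda_{m+1}(M)^{1/2}\le\sqrt{\nu v}+o_{\mathbb P}(\sqrt\nu)+O_{\mathbb P}(\sqrt{d/n}).
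$$

Now let $u$ be any unit vector orthogonal to $\hat U$, and put $b=U^\top u$. Then $u^\top Mu\le\lambda_{m+1}(M)$. Applying (2) again gives, uniformly in such $u$,

$$
b^\top\Big(\sum_{j\le\ell+1}t_j^2\Gamma_j+\nu\Lambda\Big)b\le o_{\mathbb P}(\nu)+O_{\mathbb P}\big(\sqrt{\nu d/n}+d/n\big). \tag{10}
$$

The condition $n\gg d^{s_p}$ implies $p\le\ell+1$ and $t_p^2\gg\nu+d/n$. This is clear if $p\le\ell$. If $p=\ell+1$, then $t_p^2\asymp n^2/d^{2p}$, and we compare it with each term of $\nu+d/n$:

* it dominates $d/n$ because $n\gg d^{(2p+1)/3}$;
* it dominates $d^{p-2}/n$ because $n\gg d^{p-2/3}$;
* it dominates $t_p^2d^\ell/n$ by (A.1).

Also $t_j\ge t_p$ for $j\le p$ and large $d$.

In case (i), the left side of (10) is at least $ct_p^2\|b\|^2$, and the right side is $o_{\mathbb P}(t_p^2)$. In case (ii), $C\Gamma_{\le p}+\Lambda$ is positive definite for a large constant $C$. So the left side is at least $c\nu\|b\|^2$. The right side is $o_{\mathbb P}(\nu)$, because $n\gg d^{5/2}$ implies $\nu\gg d/n$.

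In both cases $\|U^\top(I-\hat U\hat U^\top)\|\to0$ in probability, and so $\mathcal O\to1$. ∎

**Remark 2.** Let $\ell=1$ and $\Gamma_{\le2}\succ0$. Then $B_1=U\nabla g_1+o_{\mathbb P}(1)$ is a single vector, $B_2=t_2(S_2+o_{\mathbb P}(1))$, and $t_2\ge cd^{\epsilon-1}$. Applying (3) to vectors orthogonal to $U$ and $B_1$ gives $\lambda_{m+2}(M)=o_{\mathbb P}(t_2^2)$. By (3) again, a unit vector $u$ orthogonal to the $m+1$ leading eigenvectors has $B_1^\top u\to0$ and $S_2^\top u\to0$. Hence $U^\top u\to0$, uniformly in $u$.

### 3.4 Proof for the Transition Regions

Let $m=1$ and $n=O(d^{s_\star})$. Then $\ell<k$, so $v=v_0$, $\Lambda=v(\varrho-1)$, and $\Gamma_j=0$ for $j\le\ell$. By passing to subsequences, we may assume that the ratios below converge and that one of the following three cases holds.

#### 3.4.1 Part I: $\ell=1$

Here $t_2^2\Gamma_2=O(d/n)$ and $t_2W_2=o_{\mathbb P}(\sqrt{d/n})$. By (3), (4) and (8),

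$$
\frac n{vd}M=hh^\top+\theta\,\xi\xi^\top+o_{\mathbb P}(1),\qquad h=\frac1{\sqrt{nvd}}\sum_ir_ix_i,\qquad \theta=\lim\frac{2c_2^2t_2^2\,n}{vd}.
$$

We have $\xi^\top h=O_{\mathbb P}(d^{-1/2})$. Also $\|h\|^2\to1$, because its diagonal terms sum to $\sum_ir_i^2/(nv)$ and the sum of its other terms is centered with variance $O(1/d)$. Hence $\mathcal O\to0$ if $\theta<1$, and $\mathcal O\to1$ if $\theta>1$.

#### 3.4.2 Part II: $\ell=2$ and $n=O(d^{5/2})$

Here $\nu$ and $t_3^2\Gamma_3$ are both $O(d/n)$. As in Hu and Lu (2022), we split each input along the target direction: $x_i=\eta_i\xi+\tilde x_i$. On $\xi^\perp$, define

$$
h_a=\frac1{\sqrt{nvd}}\sum_ir_i\eta_i^a\,\tilde x_i\quad(a=0,1),\qquad H=\frac1{\sqrt{nvd}}\sum_ir_i(\tilde x_i\tilde x_i^\top-I).
$$

We have $\mathcal D_2(Y_2(x))=(1+2/d)(xx^\top-I)$, and $r$ is orthogonal to all quadratic polynomials. So in block form, up to errors $o_{\mathbb P}(1)$,

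$$
\sqrt{\frac n{vd}}\,W_1=\begin{pmatrix}0\\h_0\end{pmatrix},\qquad
\sqrt{\frac n{vd}}\,W_2=\begin{pmatrix}0&h_1^\top\\h_1&H\end{pmatrix}.
$$

Equations (3), (4), (8) and (9) now give

$$
\tilde M:=\frac n{vd}(M-\nu vI)=\begin{pmatrix}\theta+\|h_1\|^2&h_1^\top H\\ Hh_1&T\end{pmatrix}+o_{\mathbb P}(1), \tag{11}
$$

where $T=H^2+h_0h_0^\top+h_1h_1^\top$ and

$$
\theta=\lim\frac n{vd}\big(3c_3^2t_3^2+\nu\Lambda\big)=\lim\Big[\frac{108\,a_3^2c_3^2\,n^3}{\tilde\lambda^2v\,d^7}+\frac{18\,a_3^2(\varrho-1)\,n^2}{\tilde\lambda^2d^5}\Big].
$$

We analyze (11) by the resolvent method for low-rank perturbations (Benaych-Georges and Nadakuditi, 2011). For $q\ge1$, put $z(q)=(1+q)^2/q$, so that $z(1)=4$. For $q>1$, the semicircle law $\mu_{\rm sc}$ on $[-2,2]$ satisfies

$$
\int\frac{\mu_{\rm sc}(dx)}{z(q)-x^2}=\frac1{1+q},\qquad
\int\frac{x\,\mu_{\rm sc}(dx)}{z(q)-x^2}=0,\qquad
\int\frac{x^2\,\mu_{\rm sc}(dx)}{z(q)-x^2}=\frac1q .
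$$

Let $V=[h_0,h_1]$. For $z>\|H\|^2$, the matrix $z-T$ is positive definite exactly when $\|V^\top(z-H^2)^{-1}V\|<1$. By Lemma 5(b), at $z=z(q)$ this norm tends to $\varrho_+/(1+q)$. Since $\lambda_{\max}(T)\ge\|H\|^2\to4$, we obtain $\lambda_{\max}(T)\to z(q_0)$.

For $z>\lambda_{\max}(T)$, consider the Schur complement

$$
\Phi(z)=z-\theta-\|h_1\|^2-h_1^\top H(z-T)^{-1}Hh_1 .
$$

It is increasing and concave. Expand $(z-T)^{-1}$ around $(z-H^2)^{-1}$ by the matrix inversion formula. The correction vanishes in the limit, because $V^\top(z-H^2)^{-1}Hh_1\to0$ by the second integral above. So for $q>q_0$,

$$
\Phi(z(q))\to z(q)-\theta-\varrho-\varrho/q=\psi(q)-\theta .
$$

Suppose $\theta>\psi(q_0)$, and let $q$ solve $\psi(q)=\theta$. Then $\Phi$ has a zero that converges to $z(q)$. This zero is the only eigenvalue of the block matrix in (11) above $\lambda_{\max}(T)$. The squared $\xi$-coordinate of its unit eigenvector is $1/\Phi'$, evaluated at the zero. By concavity, $\Phi'$ converges locally uniformly, so this coordinate tends to

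$$
\frac{z'(q)}{\psi'(q)}=\frac{q^2-1}{q^2+\varrho-1}.
$$

The spectral gap stays positive, so the $o_{\mathbb P}(1)$ term in (11) does not affect the limit. This is (1).

Suppose $\theta\le\psi(q_0)$. Then $\Phi(z(q))$ has a positive limit for every $q>q_0$, so $\lambda_{\max}(\tilde M)\to z(q_0)$. With probability tending to one, the spectral theorem gives

$$
\mathcal O\le\big(z(q)-\lambda_{\max}(\tilde M)\big)\,\xi^\top\big(z(q)-\tilde M\big)^{-1}\xi\ \longrightarrow\ \frac{z(q)-z(q_0)}{\psi(q)-\theta}.
$$

Let $q\downarrow q_0$. If $\theta<\psi(q_0)$, we get $\mathcal O\to0$. If $\theta=\psi(q_0)$, we get $\mathcal O\le\frac{q_0^2-1}{q_0^2+\varrho-1}+o_{\mathbb P}(1)$. This fraction is less than one because $\varrho>0$.

#### 3.4.3 Part III: $n\gg d^{5/2}$

This case occurs only if $k\ge4$ and $\varrho<1$. If $\ell<k-1$, put $\theta=0$. If $\ell=k-1$, then $n=O(d^{k-2/3})$ implies $\nu\sim d^{k-2}/((k-2)!\,n)$, and we put $\theta=\lim kc_k^2t_k^2/(\nu v)<\infty$. Since $\nu\gg d/n$, Theorem 3 gives

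$$
\frac M{\nu v}=I+(\theta+\varrho-1)\,\xi\xi^\top+o_{\mathbb P}(1).
$$

If $\theta>1-\varrho$, the leading eigenvector converges to $\pm\xi$. If $\theta<1-\varrho$, the last eigenvector does, and $\mathcal O\to0$.

### 3.5 Finishing the Proof of Theorem 1

Substituting $n\sim\delta d^{s_\star}$ into Parts I, II and III gives statements (a), (b) and (c).

Suppose $n\ll d^{s_\star}$. Then $\theta=0$ in Parts I and III, and $\theta\le0\le\psi(q_0)$ in Part II. So $\mathcal O$ stays bounded away from one along every subsequence, by a constant that depends only on $q_0$ and $\varrho$.

Suppose $n\gg d^{s_\star}$. Then Theorem 2(i) applies with $p=k$, unless $k\ge4$, $\varrho>1$ and $\ell<k$. In that remaining case $\Lambda=v_0(\varrho-1)>0$, and Theorem 2(ii) applies with $p=1$. ∎

## References

W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proceedings of the National Academy of Sciences*, 89, 1992.

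G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research*, 22, 2021.

F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227, 2011.

T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34, 2024.

S. Chen and R. Meka. Learning polynomials in few relevant dimensions. In *Conference on Learning Theory*, 2020.

F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. In *Conference on Learning Theory*, 2024.

Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, and F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks: Breaking the curse of information and leap exponents. In *International Conference on Machine Learning*, 2024.

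K. Fukumizu and C. Leng. Gradient-based kernel dimension reduction for supervised learning. arXiv:1109.0455, 2011.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *The Annals of Statistics*, 49, 2021.

H. Hu and Y. M. Lu. Sharp asymptotics of kernel ridge regression beyond the linear regime. arXiv:2205.06798, 2022.

J. D. Lee, K. Oko, T. Suzuki, and D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. In *Advances in Neural Information Processing Systems*, 2024.

M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. In *Conference on Learning Theory*, 2018.

A. Radhakrishnan, D. Beaglehole, P. Pandit, and M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 383, 2024.

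A. M. Samarov. Exploring regression structure using nonparametric functional estimation. *Journal of the American Statistical Association*, 88, 1993.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

Y. Xia, H. Tong, W. K. Li, and L.-X. Zhu. An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B*, 64, 2002.

L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.

## Appendix A. Spherical Harmonics and Their Gradients

We use the following standard facts (Dai and Xu, 2013). The spaces of harmonics of different degrees are absolutely irreducible and pairwise inequivalent representations of the orthogonal group. For fixed $j$, we have $N_j=(1+O(1/d))d^j/j!$, and $\|Y_j(x)\|^2=N_j$ on the sphere. The polynomial $Q_j$ has the parity of $j$, and its coefficients differ from those of $z^j$ by $O(1/d)$. In our normalization, the derivative formula for Gegenbauer polynomials reads

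$$
Q_j'=\frac{2j+d-2}{N_j}\big(N_{j-1}Q_{j-1}+N_{j-3}Q_{j-3}+\cdots\big). \tag{12}
$$

By *hypercontractivity* we mean the inequality $\|P\|_{L^p}\le(p-1)^{L/2}\|P\|_{L^2}$, valid for $p\ge2$ and polynomials of degree at most $L$ on the sphere (Beckner, 1992).

Let $P=b^\top Y_j$. The tangential part of $\nabla P$ has mean square $j(j+d-2)\|b\|^2/d$, and the radial part has mean square $j^2\|b\|^2/d$. Hence

$$
\|\mathcal D_j(b)\|_F^2=\kappa_j\|b\|^2,\qquad \kappa_j=j(2j+d-2)/d .
$$

Orthonormality of $Y_{j-1}$ also gives $\|\mathcal D_j(b)^\top u\|=\|u^\top\nabla P\|_{L^2}$.

The density of $\eta=U^\top x$ is proportional to $(1-\|\eta\|^2/d)_+^{(d-m-2)/2}$. For large $d$, it differs from the Gaussian density by at most $Cd^{-1}(1+\|\eta\|^4)e^{-\|\eta\|^2/4}$. So the expectation of any fixed function of $(\eta,\zeta)$ with polynomial growth is within $O(1/d)$ of its Gaussian value.

**Lemma 1.** *The following hold uniformly over unit vectors $u$.*

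*(a) Suppose $P=b^\top Y_j$ agrees on the sphere with $\pi(U^\top x)$, for a polynomial $\pi$ of degree at most $j$. Then $\|u^\top\nabla P-u^\top U\nabla\pi\|_{L^2}=O(\|b\|/d)$.*

*(b) $\|\mathcal D_j(\beta_j^*)^\top u\|=(u^\top U\Gamma_jU^\top u)^{1/2}+O(1/d)$.*

*(c) The residual $r$ is a function of $(\eta,\zeta)$ with bounded moments, and $\mathbb E[r^2xx^\top]=\Xi+O(1/d)$.*

*Proof.* The vector $\nabla P-U\nabla\pi$ is radial. By Euler's identity, it equals $(j\pi-\eta^\top\nabla\pi)\,x/d$. The coefficients of $\pi$ are $O(\|b\|)$, which proves (a).

The harmonic $\beta_j^{*\top}Y_j$ is invariant under the orthogonal maps that fix $U$. On the sphere, it is therefore a polynomial in $\eta$ of degree at most $j$. The sum of these harmonics up to any fixed degree is the least squares approximation of $y$ by polynomials in $\eta$ of that degree. Its normal equations differ from the Gaussian ones by $O(1/d)$. So the coefficients of $\beta_j^{*\top}Y_j$ differ from those of $g_j$ by $O(1/d)$. Together with (a), this proves (b).

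Part (c) follows from the same comparison and the identity

$$
\mathbb E[xx^\top\mid\eta]=U\eta\eta^\top U^\top+\frac{d-\|\eta\|^2}{d-m}(I-UU^\top).\qquad∎
$$

## Appendix B. Spectral Norm Bounds

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be martingale differences whose dimensions are polynomial in $d$. Suppose $Z_i\prec a$, and suppose both $\sum_i\mathbb E_{i-1}Z_iZ_i^\top$ and $\sum_i\mathbb E_{i-1}Z_i^\top Z_i$ are $O_\prec(b^2)$. Then $\sum_iZ_i\prec a+b$.*

*Proof.* We use the matrix Freedman inequality (Tropp, 2011). For $d_1\times d_2$ increments of norm at most $A$, it states that the event that $\|\sum_iZ_i\|\ge t$ while both variations have norm at most $\sigma^2$ has probability at most

$$
(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+At/3}\Big).
$$

Set $Z_i$ to zero when $\|Z_i\|>d^\tau a$, and recenter it conditionally. This does not increase the variations. It changes the sum by $O(ad^{-D})$ in every $L^p$, for every $D$. Now apply the inequality with $\sigma=d^\tau b$ and $t=d^{2\tau}(a+b)$. The exceptional event has probability $O(d^{-D})$ for every $D$, and on it the truncated sum is at most $2nd^\tau a$. ∎

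Part (b) of the next lemma is a moment version of an estimate of Ghorbani et al. (2021).

**Lemma 3.** *Fix $j$, with $j\ge1$ in (c) and (d).*

*(a) $\|\mathbf Y_j\|^2\prec n+N_j$, and $\mathbf Y^\top\mathbf Y/n=I+O_\prec(\vartheta)$.*

*(b) If $j>\ell$, then $\mathbf Y_j\mathbf Y_j^\top/N_j=I+O_\prec(\vartheta)$.*

*(c) Let $\phi(x,y)$ have bounded moments. Any partial sum of the matrices $\mathcal D_j\big(\phi_iY_j(x_i)-\mathbb E[\phi Y_j]\big)$ is $O_\prec\big(\sqrt{n(d+N_{j-1})}\big)$.*

*(d) With $A_i=\mathcal D_j(Y_j(x_i))$, both $\sum_iA_iA_i^\top$ and $\sum_iA_i^\top A_i$ are $O_\prec(n(d+N_{j-1}))$.*

*Proof.* Suppose that independent positive semidefinite matrices have norm at most $a$, and that their sum has a mean of norm at most $b$. Then Lemma 2 bounds the centered sum by $O_\prec(a+\sqrt{ab})$. This proves (a). It also proves (d), where $a=\kappa_jN_j$ and $b=n\kappa_j(d+N_{j-1})$.

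For (b), the diagonal entries equal one. The strictly upper triangular part is the sum of the martingale differences

$$
Z_i=\sum_{a<i}Q_j(x_a^\top x_i/d)\,e_ae_i^\top .
$$

Their entries are $O_\prec(N_j^{-1/2})$ by hypercontractivity, so $Z_i\prec\sqrt{n/N_j}$. The matrix $\mathbb E_{i-1}Z_iZ_i^\top$ is a principal block of $\mathbf Y_j\mathbf Y_j^\top/N_j^2$, padded with zeros, so it is $O_\prec(1/N_j)$. Also $\sum_i\mathbb E_{i-1}Z_i^\top Z_i\preceq(n/N_j)I$. Lemma 2 gives the bound $O_\prec(\sqrt{n/N_j})$.

For (c), the summands are $O_\prec(\sqrt{N_j})$. By hypercontractivity, the covariance of $\phi Y_j$ is at most $CI$. So both variations are $O(n(d+N_{j-1}))$, and Lemma 2 applies. ∎

Let $f$ be a polynomial. Let $\Omega$ be the $N\times N$ diagonal matrix with entry $\omega_j$ on the coordinates of degree $j\le\ell$. The vector of KRR weights is $w(x)=R\,[K(x_i,x)]_i$, so that $\hat h(x)=\mathbf y^\top w(x)$. For a vector-valued function $F$, put $|F|_*=\sup_{\|b\|=1}\|b^\top F\|_{L^2}$.

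The proof below absorbs the high degrees into the ridge and treats the low degrees by the matrix inversion formula, following Ghorbani et al. (2021) and Hu and Lu (2022).

**Lemma 4.** *The following hold, also when one sample is deleted.*

*(a) $R=\tilde\lambda^{-1}(I-\mathbf Y\mathbf Y^\top/n)+O_\prec(\vartheta)$ and $\Omega\mathbf Y^\top R=\mathbf Y^\top/n+O_\prec(\vartheta/\sqrt n)$.*

*(b) $|w-\mathbf YY/n|_*\prec\vartheta/\sqrt n$.*

*(c) $|\Omega(Y-\mathbf Y^\top w)-\tilde\lambda Y/n|_*\prec\vartheta/n$.*

*(d) $\alpha_i=r_i/\tilde\lambda+O_\prec(\vartheta)$.*

*Proof.* Write $\lambda I+\mathbf K=A+\mathbf Y\Omega\mathbf Y^\top$. Lemma 3(b) gives $A=\tilde\lambda I+O_\prec(\vartheta)$. By (A.3), $\|\Omega^{-1}\|=O(d^\ell)=O(\vartheta^2n)$. Hence

$$
J:=(\Omega^{-1}+\mathbf Y^\top A^{-1}\mathbf Y)^{-1}=\frac{\tilde\lambda}n\big(I+O_\prec(\vartheta)\big).
$$

The bounds $\|A^{-1}\|\le1/\lambda$ and $\|J\|\le\|\Omega\|$ control these inverses on the exceptional events. The matrix inversion formula gives

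$$
R=A^{-1}-A^{-1}\mathbf YJ\mathbf Y^\top A^{-1},\qquad \Omega\mathbf Y^\top R=J\mathbf Y^\top A^{-1},\qquad \Omega-\Omega\mathbf Y^\top R\mathbf Y\Omega=J .
$$

The first two identities prove (a).

Next write $[K(x_i,x)]_i=\mathbf Y\Omega Y(x)+k_>(x)$, where $k_>=\sum_{j>\ell}\omega_j\mathbf Y_jY_j$. By Lemma 3(a),

$$
|k_>|_*^2\le\sum_{j>\ell}\omega_j^2\|\mathbf Y_j\|^2\prec d^{-\ell-1}\le\vartheta^2/n .
$$

Parts (b) and (c) now follow from (a) and the identities

$$
w=R\mathbf Y\Omega Y+Rk_>,\qquad \Omega(Y-\mathbf Y^\top w)=JY-\Omega\mathbf Y^\top Rk_> .
$$

For (d), each coordinate of $\mathbf Y^\top\mathbf y/n$ is within $O_\prec(n^{-1/2})$ of its mean. Together with (b), this shows

$$
\Big\|\hat h-\sum_{j\le\ell}\beta_j^{*\top}Y_j\Big\|_{L^2}\prec\vartheta .
$$

The same holds for $\hat h^{(i)}$, which is a polynomial of bounded degree independent of sample $i$. So $y_i-\hat h^{(i)}(x_i)=r_i+O_\prec(\vartheta)$ by hypercontractivity. Block inversion gives $\alpha_i=R_{ii}\,(y_i-\hat h^{(i)}(x_i))$. Finally, $R_{ii}=1/\tilde\lambda+O_\prec(\vartheta)$ by (a), since $\|Y(x_i)\|^2=N$. ∎

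## Appendix C. The Quadratic Component

We use the spectrum universality theorem of Brailovskaya and van Handel (2024). Let $Z$ be a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $A$. Let $\tilde Z$ be an independent centered Gaussian matrix whose entries have the same covariance as those of $Z$. Put

$$
\sigma^2=\|\mathbb EZ^2\|,\qquad \sigma_*^2=\sup_{\|u\|=\|u'\|=1}\mathbb E(u^\top Zu')^2 .
$$

Then, with probability at least $1-de^{-t}$, the spectra of $Z$ and $\tilde Z$ are within Hausdorff distance

$$
C\big(\sigma_*t^{1/2}+A^{1/3}\sigma^{2/3}t^{2/3}+At\big), \tag{13}
$$

where $C$ is a universal constant.

**Lemma 5.** *(a) If $\ell\ge2$, then $W_2=O_{\mathbb P}(\sqrt{d/n})$.*

*(b) In the setting of Section 3.4.2, $\|H\|\to2$ in probability. For every bounded continuous $F$, in probability,*

$$
V^\top F(H)V\to\Big(\int F\,d\mu_{\rm sc}\Big)\begin{pmatrix}1&\chi\\ \chi&\varrho\end{pmatrix}.
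$$

*Proof.* Let $Z=(nd)^{-1/2}\sum_ir_i(x_ix_i^\top-I)$. It is centered, and $W_2=(1+2/d)\sqrt{d/n}\,Z$.

Set $r_i$ to zero when $|r_i|>d^{1/8}$, and recenter the summands. Since $r$ has bounded moments of all orders, this changes $Z$ by $o_{\mathbb P}(1)$, and changes its covariance by less than any power of $1/d$. The summands now have norm $O(d^{-3/8})$. By hypercontractivity, the covariance operator of the entries of $Z$ has norm $O(1/d)$. So $\sigma=O(1)$ and $\sigma_*=O(d^{-1/2})$, and (13) tends to zero for $t=2\log d$.

The covariance bound also gives $\mathbb E\|\tilde Z\|=O(1)$, by comparison with a matrix of independent Gaussian entries. This proves (a).

For (b), apply the same argument to $H$. Its Gaussian counterpart is invariant under orthogonal conjugation on $\xi^\perp$. It is therefore a multiple of a traceless GOE matrix plus a Gaussian multiple of $I$. The off-diagonal entries have variance $(1+o(1))/d$, and the coefficient of $I$ has variance $o(1)$. Hence $\|H\|\to2$.

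To identify the spectral distribution, fix a nonreal $z$ and consider $d^{-1}\operatorname{tr}(z-H)^{-1}$. The $i$th summand of $H$ has nuclear norm $O(|r_i|\sqrt{d/n})$. Replace the summands one at a time by Gaussian matrices with the same covariance. The terms of order at most two in the resolvent expansion have equal expectations. The remainders add up to

$$
O\big(n(d/n)^{3/2}/d+n^{-1/2}\big)=o(1).
$$

The Efron–Stein inequality bounds the variance of this normalized trace by $O(1/d)$. So the empirical spectral distribution of $H$ converges in probability to $\mu_{\rm sc}$.

Finally, multiply the vectors $\tilde x_i$ by independent uniform signs. This preserves the joint law of the data and leaves $H$ unchanged. Given everything except the signs, $h_a^\top F(H)h_b$ is a quadratic form in the signs. Its matrix has rank at most $d$ and norm $O_\prec(1/d)$, so its conditional variance is $O_\prec(1/d)$. Its conditional mean is

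$$
\frac1{vd}\operatorname{tr}\Big[F(H)\cdot\frac1n\sum_ir_i^2\eta_i^{a+b}\,\tilde x_i\tilde x_i^\top\Big].
$$

By Lemma 2, the weighted covariance matrix in this formula equals $\mathbb E[r^2\eta^{a+b}]\,I+o_{\mathbb P}(1)$. For $a+b=0,1,2$, the ratio $\mathbb E[r^2\eta^{a+b}]/v$ tends to $1$, $\chi$ and $\varrho$, respectively. This proves (b). ∎
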